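# Evaluating Many Simulation-Optimization Solvers on One Table of Replications

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers are usually compared through independent macroreplications, so the cost of running every solver once is multiplied by the number of macroreplications. We show that this product can be replaced by a sum. We assume finitely many solutions, independent replications and bounded performance scores, and we charge only for simulation. The design stores one table of replications and replays every solver against it. Suppose that the table holds, at each solution, a logarithmic multiple of the most that a solver can request there. Then, for any adaptive solver, the replay estimator satisfies Bernstein's inequality for $M$ independent macroreplications, up to a universal constant, where $M$ is the smallest ratio of stored replications to expected requests. Given bounds on the maximum and mean requests at each solution, with sums $B$ and $\Lambda$, one can therefore evaluate $S$ solvers to accuracy $\varepsilon$ with $O(B\ln B+\Lambda\varepsilon^{-2}\ln S)$ replications. We prove a minimax lower bound that matches this apart from the factor $\ln B$. It applies when the bounds are the same at all solutions, $S$ is at least the squared number of solutions and the solvers' budget is not too small.

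## 1 Introduction and Motivation

Empirical comparisons guide both the design of simulation-optimization (SO) solvers and the choice among them. Eckman et al. [2023] organize such comparisons around *macroreplications*, which are independent runs of a solver, and *postreplications*, which assess the solutions it recommends. They ask how random numbers should be shared in this experiment, and they answer the question for the postreplications. The macroreplications, however, can be far more expensive. Evaluating $S$ solvers with budget $T$ to simultaneous accuracy $\varepsilon$ in this way takes on the order of $ST\varepsilon^{-2}\ln S$ replications. When solvers are tuned or generated automatically, $S$ can be enormous.

We ask how much simulation such a comparison really requires. The solvers are available as code, so they can be rerun on stored outputs without any new simulation. Two forms of such reuse are known.

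The first shares outputs *between solvers* within a macroreplication. Examples are the trajectory trees of Kearns et al. [1999] and the artificial replay design of Meng et al. [2026], which runs two low-regret bandit algorithms for little more than the cost of one. Li et al. [2011] and Mandel et al. [2016] give related methods for replaying logged data. Sharing between solvers lowers the cost of one joint macroreplication, but that cost is still paid on the order of $\varepsilon^{-2}$ times.

The second also shares outputs *between macroreplications*. Tabular benchmarks such as that of Ying et al. [2019] store a few replications per solution and use them for every run of every solver. The runs are then dependent, and we know of no general analysis of the resulting error for adaptive solvers. Dann et al. [2023] and Chen et al. [2024] obtain bounds in terms of visit frequencies for evaluating many Markov policies with additive rewards. Those bounds depend on the horizon and the state space, and the state of a general solver is its entire history.

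Our contributions, all for finitely many solutions, independent replications and bounded scores, are as follows.

- We show that a sufficiently deep table is worth an explicit number of independent macroreplications, for every adaptive solver and at every confidence level (Theorem 1).
- We deduce that a comparison costs a start-up term plus a precision term. Given bounds on the solvers' mean requests, the start-up term depends on neither $S$ nor $\varepsilon$. Without such bounds it grows by logarithmic factors (Theorem 2).
- We prove that, over classes with the same request bounds at all solutions and under mild size conditions, no method improves on this cost by more than a logarithm in the start-up term (Theorem 3).
- We exhibit solvers for which averaging independent macroreplications is polynomially more expensive, however outputs are shared between solvers (Proposition 1).

The variance bound in Theorem 1 follows quickly from the revealment theorem of Schramm and Steif [2010]. The exponential bound is the main new result. For solvers whose requests ignore the outputs, bounds of this kind follow from arguments of Hoeffding [1963] and Gavinsky et al. [2015]. We know of no earlier version for adaptive rules.

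Section 2 describes the setting and the design. Section 3 analyzes one solver and Section 4 analyzes many. Section 5 gives examples, Section 6 compares the design with independent macroreplications and Section 7 concludes. Proofs appear in the appendices.

## 2 Problems, Solvers and Experimental Design

A problem has a finite set $\mathcal D$ of $k\ge2$ solutions. A replication at $x\in\mathcal D$ is a draw from an unknown distribution $P_x$, which may be vector-valued and is otherwise arbitrary.

A *solver* is a measurable rule that uses a random seed and the outputs seen so far to select the next solution to simulate, or to stop. We count any postreplications as part of the run. A *score* $h\in[0,1]$ is a function of the run, including the seed. A solver that is scored in several ways counts as several solvers. For solver $s$, let $\mu^s$ and $\sigma_s^2$ be the mean and variance of its score, and let $N_x^s$ be the number of replications it takes at $x$. We wish to estimate the means $\mu^s$.

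We make two assumptions.

**A1** Replications are independent, both within and across solutions.

**A2** There are known integers $b_x\ge1$ such that $N^s_x\le b_x$ for every solver $s$ and solution $x$.

Assumption A1 excludes solvers that use common random numbers (CRN) across solutions. Assumption A2 holds with $b_x=T$ for solvers with budget $T$. For $S$ solvers, define

$$B:=\sum_x b_x,\qquad \lambda_x:=\max_s \mathbb E N_x^s,\qquad \Lambda:=\sum_x\lambda_x .$$

The quantity $\Lambda$ involves maxima of expectations, whereas the cost of one joint macroreplication involves expectations of maxima. The latter can be close to $B$ even when $\Lambda\le T$.

A *table* consists of $m_x\ge b_x$ replications at each $x$, at total cost $c:=\sum_x m_x$. A *replay* runs a solver with a fresh seed and answers its requests at $x$ by sampling the stored replications at $x$ without replacement. Every replay starts again from the full table. Averaged over the table, a replay has exactly the distribution of a macroreplication. Hence the *replay estimator*

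$$\widehat\mu^s:=\mathbb E[\text{score of a replay of } s\mid\text{table}]$$

is unbiased for $\mu^s$. It is a generalized U-statistic.

**Remark:** In practice one averages finitely many replays. By Hoeffding's inequality, $\ln(2S/\eta)/(2\varepsilon^2)$ replays per solver approximate all the $\widehat\mu^s$ to within $\varepsilon$ with probability $1-\eta$. The solvers are thus run about as often as in the usual design, and only the simulation is saved.

## 3 How Much is a Table Worth?

Fix a solver and suppress $s$. Its *effective number of macroreplications* is

$$M:=\min_{x}\frac{m_x}{\mathbb E N_x}.$$

Throughout, $C$ denotes a universal constant.

**Theorem 1** *Suppose that A1 and A2 hold.*

1. *If $m_x\ge 2b_x$ for all $x$, then $\operatorname{var}\widehat\mu\le 6\sigma^2/M$.*
2. *If $m_x\ge b_x\lceil 96\ln c\rceil$ for all $x$, then for every $K\ge1$,*
$$\Pr\left\{|\widehat\mu-\mu|>C\left(\sigma\sqrt{\frac KM}+\frac KM\right)\right\}\le e^{-K}.$$

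These are, up to constants, the guarantees for an average of $M$ independent macroreplications. Yet the table may support only a few replays that use disjoint entries, and $M$ can be arbitrarily larger than that number. Nor are the replays nearly independent. Two replays that spread $T$ requests evenly over a uniform table share $T/M$ entries on average, and this number can be large.

The order $\sigma^2/M$ cannot be improved. It is the exact variance when the solver averages a fixed number of replications at one solution.

Some slack beyond $m_x=b_x$ is also needed. Benjamini et al. [2005] construct a balanced function of $k$ fair bits that a randomized rule evaluates exactly while reading each bit with probability $O(\sqrt{\ln k/k})$. With one stored bit per solution, $M\to\infty$ but $\operatorname{var}\widehat\mu=1/4$. With two stored bits, Part 1 shows that the variance tends to zero.

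The difficulty in Part 2 is that an atypical table can steer many replays to the same few entries, which then have great influence. At probability level $e^{-K}$ this cannot be ruled out. The proof instead shows that it affects only a fraction $O(K/M)$ of the replays.

## 4 The Cost of Evaluating Many Solvers

Call a procedure *$(\varepsilon,\eta)$-accurate* if, with probability at least $1-\eta$, it estimates all $S$ means to within $\varepsilon$.

**Theorem 2** *Suppose that A1 and A2 hold, $0<\varepsilon\le1$ and $0<\eta\le1/4$.*

1. *If the $\lambda_x$ are known, one table gives an $(\varepsilon,\eta)$-accurate procedure with cost*
$$O\left(B\ln B+\frac{\Lambda\ln(S/\eta)}{\varepsilon^2}\right).$$
*The same holds when the $\lambda_x$ are replaced by known upper bounds.*

2. *Without any knowledge of the $\lambda_x$, there is a sequential procedure that, with probability at least $1-\eta$, estimates all means to within $\varepsilon$ and has cost*
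$$O\left(B\ln\frac{SB}{\varepsilon\eta}\,\ln\frac2\varepsilon+\frac{\Lambda\ln(S/\eta)}{\varepsilon^2}\right).$$

*The implied constants are universal.*

The variance bound and a median of independent tables would give a start-up term $B\ln S$. The exponential bound is what removes $S$ from that term in Part 1. This matters when $\ln S$ is the length of a program or the number of parameters being tuned.

The next result shows that both terms are necessary. It allows any procedure that knows the solvers' code, chooses its replications adaptively and performs unlimited computation.

**Theorem 3** *Let $k\ge4$, $b$, $T$ and $S$ be positive integers, and let $\lambda>0$, with*

$$\lambda\le b,\qquad 2b\lceil\log_2k\rceil\le T\le k\lambda,\qquad S\ge k^2 .$$

*Let $0<\varepsilon\le1/80$, and put $B=kb$ and $\Lambda=k\lambda$. Suppose that a procedure uses at most $c$ replications and is $(\varepsilon,1/4)$-accurate for every problem with $k$ solutions satisfying A1 and every $S$ solvers with budget $T$, $N_x^s\le b$ and $\mathbb EN_x^s\le\lambda$. Then, for a universal $c_0>0$,*

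$$c\ge c_0\left(B+\frac{\Lambda\ln S}{\varepsilon^2}\right).$$

For these classes, Theorems 2 and 3 determine the minimax cost up to the factor $\ln B$ on the start-up term. They determine it up to a constant whenever $\Lambda\varepsilon^{-2}\ln S\ge B\ln B$.

**Remark:** The scores used to prove Theorem 3 are binary. If we add two solutions with objective values 0 and 1 and let each solver recommend the one that matches its score, the lower bound becomes a statement about the final value of the mean progress curve.

## 5 Examples

**Progress curves.** Suppose that outputs lie in $[0,1]$ with mean $f(x)$, and that solvers with budget $T$ recommend only solutions they have simulated. Stop a solver after $j$ replications, take one postreplication at its recommended solution $X_j$, and use that output as the score. Its mean is $\mathbb Ef(X_j)$. Because a replay samples without replacement, there is no optimization bias.

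This construction replaces $S$ by $ST$ and at most doubles $B$ and $\Lambda$. Theorem 2 therefore gives all the unnormalized mean progress curves, uniformly in time.

Solvability profiles can be treated by scoring the indicator that the estimated solve time is at most $t$, using independent postreplications. The target is then the expectation of the usual two-level estimator, so its inner-level bias remains.

**Tabular benchmarks.** Suppose that a solver simulates no solution twice and visits each solution with probability at most $p$. Two stored replications per solution give $\operatorname{var}\widehat\mu\le3p\sigma^2$, whatever the budget.

**Low-regret solvers.** Suppose that one solution is best and that every solver takes at most $a\ln T$ replications in expectation at each of the others. Then $\Lambda\le T+ak\ln T$ and $B\le kT$, however many solvers there are. Thus the saving that Meng et al. [2026] obtain for two such algorithms persists in the precision term for any number of them.

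**Solvers designed after seeing the table.** Give each solver in a countable family satisfying A2 a weight $w_s>0$, with $\sum_sw_s\le1$. For a table as in Part 2 of Theorem 1, apply that result with $K=\ln(1/(w_s\eta))$, where $\eta\le1/4$. With probability $1-\eta$ all the bounds hold together. A solver tuned on the table is therefore covered, with $K$ determined by its code length and $M$ by its own expected requests.

## 6 Should we Reuse Replications across Macroreplications?

Eckman et al. [2023] advise against using CRN across macroreplications when postreplicating. Their advice concerns driving *different solutions* with the same stream, and our results do not contradict it. A table keeps different solutions independent and reuses the *same outputs*. The following result shows that sharing between solvers cannot substitute for this reuse.

**Proposition 1** *Let $k\ge4$, $b\ge1$ and $B=kb$. There are $k$ solvers with budget $T=b\lceil\log_2k\rceil$, $N_x^s\le b$ and $\Lambda\le T$ such that every joint run of all of them uses more than $B/8$ distinct replications. This holds on every problem, however their seeds and replications are shared.*

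Give these solvers any scores with variance $1/4$. Averaging joint macroreplications, each on fresh replications, then needs more than $B/(32\varepsilon^2)$ replications to reach root mean squared error $\varepsilon$. By Part 1 of Theorem 1, a table needs $O(B+T\varepsilon^{-2})$. The ratio is at least of order $\min\{\varepsilon^{-2},\,k/\ln k\}$.

## 7 Conclusions

For finite problems with independent replications, one table can replace independent macroreplications for any collection of adaptive solvers. The most that solvers can request determines a cost that is paid once. Only their expected requests are multiplied by $\varepsilon^{-2}$.

We have not optimized the constants, and those in the exponential bound are too large for direct numerical use. We do not know whether its logarithmic depth can be reduced to a constant. The results do not cover continuous domains or solvers that use CRN across solutions.

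# Appendices

## A Proof of Theorem 1

### A.1 Reduction to Cells

Consider $n\ge2$ independent *cells*, each holding $\ell\ge2$ i.i.d. entries. A randomized rule adaptively reads distinct cells, and each read returns a uniformly chosen entry of that cell. Let $J$ be the set of cells read. Let $h\in[0,1]$ be the score, with mean $\mu$ and variance $\sigma^2$. Suppose that $\Pr\{i\in J\}\le\delta$ for all $i$, where $\delta>0$, and put $F:=\mathbb E[h\mid\text{all entries}]$.

**Lemma 1** *If $\ell=2$, then $\operatorname{var}F\le2\delta\sigma^2$.*

**Lemma 2** *If $\ell\ge96\ln n$ and $v:=\delta/\ell$, then for every $K\ge1$,*
$$\Pr\left\{|F-\mu|>20\sigma\sqrt{vK}+1700\,vK\right\}\le10e^{-K}.$$

To deduce the theorem, take $\ell=2$ in Part 1 and $\ell=\lceil96\ln c\rceil$ in Part 2. Shuffle the replications at $x$ uniformly and divide them into $n_x=\lfloor m_x/\ell\rfloor\ge b_x$ cells, discarding any remainder. The total number of cells satisfies $2\le n\le c$.

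Add to the seed a uniform ordering of the cells at each solution, and answer the $j$th request at $x$ by reading the $j$th cell in that ordering. The outputs seen are independent of the ordering, so a given cell at $x$ is read with probability $\mathbb EN_x/n_x$. We may therefore take $\delta=3/M$ in Part 1 and $\delta=2\ell/M$ in Part 2.

Averaging over the shuffle turns this scheme into sampling without replacement. Hence $\widehat\mu=\mathbb E[F\mid\text{table}]$, and $\|\widehat\mu-\mu\|_p\le\|F-\mu\|_p$ for every $p\ge1$. Lemma 1 now gives Part 1.

For Part 2, integrating the tail in Lemma 2 gives $\|F-\mu\|_p\le C'(\sigma\sqrt{p/M}+p/M)$ for a universal $C'$. Markov's inequality with $p=K$ completes the proof. $\square$

### A.2 Proof of Lemma 1

This is the argument of Schramm and Steif [2010], written for general product spaces. Let $Y_i$ be the entry that cell $i$ would return. Let $\sum_Ah_A$ be the Hoeffding decomposition of $\mathbb E[h\mid Y_1,\ldots,Y_n]$, and put $g_j:=\sum_{|A|=j}h_A$ for $j\ge1$.

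Given the run, the unread $Y_i$ keep their product law. As a function of them, $g_j$ has order-$j$ component $\sum_{|A|=j,\,A\cap J=\emptyset}h_A$. Its conditional variance is therefore at least $\sum_{|A|=j,\,A\cap J=\emptyset}\|h_A\|_2^2$. It follows that

$$\|\mathbb E[g_j\mid\text{run}]\|_2^2\le\sum_{|A|=j}\|h_A\|_2^2\Pr\{A\cap J\ne\emptyset\}\le j\delta\|g_j\|_2^2 .$$

Also $\|g_j\|_2^2=\mathbb E[(h-\mu)g_j]\le\sigma\|\mathbb E[g_j\mid\text{run}]\|_2$, so $\|g_j\|_2^2\le j\delta\sigma^2$.

The contribution of $h_A$ to $F$ is an average of $2^{|A|}$ orthogonal copies of $h_A$. Thus $\operatorname{var}F=\sum_{j\ge1}2^{-j}\|g_j\|_2^2\le2\delta\sigma^2$. $\square$

### A.3 Proof of Lemma 2

We pass from a very large table to the actual one by deleting entries. This uses the reverse-martingale property of U-statistics, in the pathwise style of Eldan and Gross [2022]. The bound on quadratic variation in Step 4 is the level-one inequality for decision trees [O'Donnell and Servedio, 2007; Schramm and Steif, 2010]. The new element is the freezing rule of Step 3, which keeps that inequality effective on atypical tables.

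**Step 1: A finite population.** Generate the table by drawing $R>\ell$ entries per cell and keeping a uniform $\ell$-subset of each. Label the entries of each cell $1,\ldots,R$. For nonempty label sets $A=(A_1,\ldots,A_n)$, let $\pi_A$ be the law of the run when cell $i$ returns a uniform label from $A_i$. Write $\pi_0$ for this law when all labels are present.

For any $[0,1]$-valued function $g$ of the run, $\pi_0(g)$ has mean $\mathbb Eg$ and variance at most $n/R$. Indeed, two runs are independent given that their labels differ in every cell. So the mean, variance and reading probabilities under $\pi_0$ converge in probability to their true values as $R\to\infty$. It therefore suffices to prove the lemma conditionally on the large table, with $\mu$, $\sigma^2$ and $\delta$ referring to $\pi_0$.

Each seed now defines one of finitely many deterministic decision trees on labels. Join these trees under a root that selects each with its probability. Replace $h$ by its conditional mean given the leaf, which changes no $\pi_A(h)$ and does not increase $\sigma^2$.

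By a *node* we mean a vertex $w$ at which a cell $i(w)$ is read. No path reads a cell twice. Probabilities conditional on a node are defined by the transition probabilities below it, even if the node has probability zero.

**Step 2: Deletion.** Starting from all labels, run the cells independently in continuous time $u$. A cell with $r>\ell$ labels loses a uniformly chosen label at rate $(r-1)^2$. Let $A(u)$ denote the current label sets. The final sets $A(\infty)$ are uniform $\ell$-subsets, and $F=\pi_{A(\infty)}(h)$.

The time $\zeta$ that a cell takes to finish is a sum of independent exponential variables with rates $j^2$, $\ell\le j<R$. Hence

$$\mathbb Ee^{\ell^2\zeta/2}\le\exp\Big(\ell^2\sum_{j\ge\ell}j^{-2}\Big)\le e^{2\ell}.$$

Put $u_*:=6/\ell$. All cells finish by time $u_*$ with probability at least $1-ne^{-\ell}\ge1/2$. This event depends only on the deletion times, so it is independent of $A(\infty)$. It is therefore enough to prove that

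$$\Pr\left\{|\pi_{A(u_*)}(h)-\mu|>20\sigma\sqrt{vK}+1700\,vK\right\}\le5e^{-K}.\tag{1}$$

**Step 3: Marking and freezing.** We maintain a growing set $D$ of *marked* cells and a growing set of *frozen* nodes, both initially empty. Nodes that are not frozen are *active*. An active node $w$ chooses its label uniformly from the current set $A_{i(w)}(u)$. A frozen node keeps forever the distribution it had when it was frozen. Let $\widetilde\pi_u$ be the resulting law on leaves, so that $\widetilde\pi_0=\pi_0$.

After each deletion, perform two updates, neither of which changes $\widetilde\pi_u$.

1. While some cell $i$ has $\widetilde\pi_u\{i\in J,\ J\cap D=\emptyset\}>4\delta$, add the first such cell to $D$.
2. Freeze every node $w$ with $\widetilde\pi_u\{J\cap D\ne\emptyset\mid w\}\ge1/2$, together with all its descendants.

Let $\widetilde\pi_u(w)$ be the probability of reaching $w$, and let $D_u$ be the marked set at time $u$. From an active node, the path avoids $D_u$ with conditional probability greater than $1/2$. Hence, at all times and for every cell $i$,

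$$\alpha_i:=\sum_{w\text{ active}:\,i(w)=i}\widetilde\pi_u(w)\le2\,\widetilde\pi_u\{i\in J,\ J\cap D_u=\emptyset\}\le8\delta.\tag{2}$$

Now consider a frozen node with no frozen ancestor. It satisfied the condition of the second update when it was frozen. It still does, because the law below it is fixed and $D$ only grows. Therefore the paths that contain a frozen node have total $\widetilde\pi_u$-probability at most $2\widetilde\pi_u\{J\cap D_u\ne\emptyset\}$. Every other path has the same probability under $\widetilde\pi_u$ and $\pi_{A(u)}$. Thus

$$|\pi_{A(u)}(h)-\widetilde\pi_u(h)|\le2\,\widetilde\pi_u\{J\cap D_u\ne\emptyset\}.\tag{3}$$

**Step 4: Martingales.** Let $g$ be a $[0,1]$-valued function on the leaves. Write $g_w(a)$ for its conditional mean under $\widetilde\pi_u$ after label $a$ is chosen at node $w$, and $\bar g_w$ for its conditional mean at $w$.

Suppose that label $a$ is deleted from cell $i$, which had $r$ labels. For a node $w$ that reads $i$, neither $\widetilde\pi_u(w)$ nor $g_w(\cdot)$ changes, because no path reads $i$ twice. So $\widetilde\pi_u(g)$ changes by

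$$-\frac1{r-1}\sum_{w\text{ active}:\,i(w)=i}\widetilde\pi_u(w)\,\big(g_w(a)-\bar g_w\big).$$

This change has mean zero over the uniform label $a$. By (2), its absolute value is at most $8\delta/\ell=8v$. By the Cauchy–Schwarz inequality, its second moment multiplied by the rate $(r-1)^2$ is at most

$$\alpha_i\sum_{w\text{ active}:\,i(w)=i}\widetilde\pi_u(w)\operatorname{var}_a g_w(a).$$

Sum over $i$. By (2) and the law of total variance along the tree, the sum is at most $8\delta\operatorname{var}_{\widetilde\pi_u}(g)$.

We also allow $g=g_u$ to decrease pointwise during the updates. Let $Z_u$ be $\widetilde\pi_u(g_u)$ plus the total amount by which such decreases have lowered $\widetilde\pi(g)$ up to time $u$. Then $Z$ changes only through the deletion jumps just computed. It is a nonnegative martingale with

$$|\Delta Z_u|\le8v,\qquad \frac{d\langle Z\rangle_u}{du}\le8\delta\operatorname{var}_{\widetilde\pi_u}(g_u)\le8\delta Z_u.\tag{4}$$

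Put $\theta(u):=1/(48v+8\delta u)$. Then $\theta'=-8\delta\theta^2$, $8v\theta\le1$ and $\theta(u_*)=1/(96v)$. Since $e^y-1-y\le y^2$ for $|y|\le1$, (4) shows that $\exp(\theta(u)Z_u)$ is a supermartingale. The maximal inequality gives

$$\Pr\Big\{\sup_{u\le u_*}Z_u\ge z\Big\}\le\exp\Big(-\frac{z-2Z_0}{96v}\Big).\tag{5}$$

**Step 5: Few cells are marked.** Let $d:=\lceil96K/\ell\rceil$. For any set $U$ of at most $d$ cells, $\pi_0\{J\cap U\ne\emptyset\}\le d\delta$.

Fix $U$ with $|U|=d$, and apply Step 4 to $g_u=\mathbb I\{J\cap U\ne\emptyset,\ J\cap D_u=\emptyset\}$. Suppose that the first $d$ cells to be marked form the set $U$. Each of those markings lowers $\widetilde\pi(g)$ by more than $4\delta$, so $Z$ reaches $4d\delta$. By (5), this happens by time $u_*$ with probability at most $e^{-d\ell/48}$. A union bound over $U$ gives

$$\Pr\{|D_{u_*}|\ge d\}\le n^de^{-d\ell/48}\le e^{-d\ell/96}\le e^{-K}.$$

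Next apply (5) to the fixed function $g=\mathbb I\{J\cap U\ne\emptyset\}$, for each $U$ of size $\min(d,n)$. By the same union bound, with probability at least $1-e^{-K}$ every such $U$ satisfies $\widetilde\pi_{u_*}\{J\cap U\ne\emptyset\}\le4d\delta$.

Suppose that this holds and that $|D_{u_*}|<d$. If $d=1$, then $D_{u_*}$ is empty. Otherwise $d\le192K/\ell$, and $D_{u_*}$ lies inside one of the sets $U$. In either case, (3) shows that, with probability at least $1-2e^{-K}$,

$$|\pi_{A(u_*)}(h)-\widetilde\pi_{u_*}(h)|\le1536\,vK.\tag{6}$$

**Step 6: The main fluctuation.** Apply (5) to $g=(h-\mu)^2$. With probability at least $1-e^{-K}$,

$$\operatorname{var}_{\widetilde\pi_u}(h)\le2\sigma^2+96vK\qquad\text{for all }u\le u_* .$$

On this event, by (4), the martingale $Z_u=\widetilde\pi_u(h)$ satisfies $\langle Z\rangle_{u_*}\le V:=48v(2\sigma^2+96vK)$.

For $|\theta|\le1/(8v)$, the process $\exp(\theta(Z_u-\mu)-\theta^2\langle Z\rangle_u)$ is a supermartingale. Take $\theta=\pm\min\{\sqrt{K/V},1/(8v)\}$. Outside a further event of probability $2e^{-K}$,

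$$|\widetilde\pi_{u_*}(h)-\mu|\le2\sqrt{VK}+8vK\le20\sigma\sqrt{vK}+144\,vK .$$

Together with (6), this proves (1). $\square$

## B Proof of Theorem 2

**Part 1.** Let $K=\ln(S/\eta)$ and $M=C_1K/\varepsilon^2$, where the universal constant $C_1\ge1$ makes the error in Part 2 of Theorem 1 at most $\varepsilon$. Put

$$W:=2B+M\Lambda,\qquad \ell:=\lceil1500\ln W\rceil,\qquad m_x:=\lceil M\lambda_x\rceil+\ell b_x .$$

Then $c\le(\ell+1)W$. Since $\ell\ge1500$, we have $96\ln(\ell+1)\le\ell/2$, and so $96\ln c\le\ell$. Every solver has at least $M$ effective macroreplications. Theorem 1 and a union bound give the required accuracy.

Finally, $B\ln W\le B\ln(2B)+M\Lambda/2$, so $c=O(B\ln B+M\Lambda)$.

**Part 2.** Let $K=\ln(2S/\eta)$, $M=C_1K/\varepsilon^2$, $K'=\ln(2SBM/\eta)$ and $M_j=2^jK'$. Let $\ell=\lceil C_2K'\rceil$, where $C_2$ is a large universal constant. We draw a fresh table at each stage $j=0,1,\ldots$, and stop at the first $j$ with $M_j\ge M$. There are $O(\ln(2/\varepsilon))$ stages.

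Stage 0 uses $m_x=\ell b_x$. At each stage before the last, let $\widehat\lambda_x$ be the largest, over solvers, of the replay estimates of $\mathbb EN_x^s$. The next stage uses

$$m_x=\lceil2M_{j+1}\widehat\lambda_x\rceil+\ell b_x .$$

Since $\widehat\lambda_x\le b_x$, every table has size at most $B(4M+\ell+1)$. For large $C_2$, every table therefore meets the depth condition in Part 2 of Theorem 1.

We show by induction that $m_x\ge M_j\lambda_x$ at stage $j$, outside a small failure event. This is clear for $j=0$. Suppose that it holds at stage $j$. The score $N_x^s/b_x$ has variance at most $\mathbb EN_x^s/b_x$. Apply Theorem 1 to this score with confidence parameter $K'$, conditionally on the earlier stages, for every $s$ and $x$. With the inequality $\sqrt{yz}\le(y+z)/2$, this gives a universal $C_3$ such that

$$|\widehat\lambda_x-\lambda_x|\le\tfrac12\lambda_x+C_3\,b_xK'/M_j .$$

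If $C_2\ge4C_3$, the next table then satisfies

$$M_{j+1}\lambda_x\le m_x\le3M_{j+1}\lambda_x+O(K'b_x).$$

The induction uses at most $SBM$ estimates, so it fails with probability at most $\eta/2$. If it succeeds, the last table is $(\varepsilon,\eta/2)$-accurate, as in Part 1. Summing over stages gives cost $O(M\Lambda+K'B\ln(2/\varepsilon))$, and $K'=O(\ln(SB/(\varepsilon\eta)))$. $\square$

## C Proofs of Proposition 1 and Theorem 3

### C.1 Proof of Proposition 1

Let $q=\lceil\log_2k\rceil$, and use only $k'=q\lfloor k/q\rfloor\ge k/2$ of the solutions. For any $S\ge k$, we claim that there are $S$ partitions of these solutions into *committees* of size $q$ with the following property:

> No set of at most $k'/4$ solutions contains a committee from every partition.

Choose the partitions independently and uniformly. A fixed set of at most $k'/4$ solutions contains a committee of a given partition with probability at most $k4^{-q}\le2^{-q}$. The property therefore fails with probability at most $2^k2^{-qS}<1$, which proves the claim.

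Solver $s$ chooses a committee of partition $s$ uniformly and takes $b$ replications at each member. At each of the $k'$ solutions, $\mathbb EN_x^s=qb/k'$, so $\Lambda=qb$. In any joint run, the chosen committees cover more than $k'/4\ge k/8$ solutions. Each of these receives at least $b$ distinct replications. Taking $S=k$ proves the proposition. $\square$

### C.2 The Start-up Term in Theorem 3

Use the $S$ solvers just constructed. They are admissible, since $qb\le T$ and $qb/k'\le T/k\le\lambda$. We choose the problem at random, hiding information by the secret-sharing scheme of Shamir [1979].

Let $\beta_1,\ldots,\beta_S$ be independent fair bits. Independently for each $s$, draw bits $(\theta_{x,s})_x$ uniformly, subject to every committee of partition $s$ having parity $\beta_s$. Encode $\theta_x=(\theta_{x,s})_s$ as an element of a finite field $\mathbb F$ with $|\mathbb F|>\max\{2^S,10qb^2\}$.

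Independently for each $x$, let $p_x$ be a uniform polynomial over $\mathbb F$ of degree less than $b$ with $p_x(0)=\theta_x$. A replication at $x$ is $(z,p_x(z))$, where $z$ is uniform on $\mathbb F\setminus\{0\}$.

If the $b$ evaluation points are distinct at every member of its committee, solver $s$ interpolates the polynomials and scores the parity of their $s$th bits. Otherwise it scores 0. A repeated point occurs with probability at most $0.1$, so $|\mu^s-\beta_s|\le0.1$.

The first $b-1$ replications at all solutions are jointly independent of $(\theta,\beta)$. Give them to the procedure for free, and reveal $\theta_x$ when it requests a $b$th replication at $x$. It can then generate all further replications at $x$ itself.

If $c\le bk'/4$, the procedure learns $\theta_x$ on a set $U$ of at most $k'/4$ solutions. Some partition $s$ has no committee inside $U$. For that $s$, the bits $(\theta_{x,s})_{x\in U}$ are uniform under either value of $\beta_s$. The likelihood of the observed history thus does not depend on $\beta_s$, and its posterior remains uniform.

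The procedure therefore errs by more than $\varepsilon$ with probability at least $1/2$, on average over the problem. Accuracy requires $c>bk'/4\ge B/8$.

### C.3 The Precision Term in Theorem 3

Form $G=\lfloor k/k''\rfloor$ disjoint groups of $k''=\lceil T/\lambda\rceil$ solutions. Then $\Lambda/(4T)\le G\le k$. Put

$$d:=\lfloor\log_2(S/G)\rfloor\ge\tfrac14\log_2S,\qquad \gamma:=80\varepsilon/\sqrt T\le T^{-1/2}.$$

Give each group $g$ an independent uniform vector $\theta^g\in\{-1,1\}^d$. A replication at any solution of group $g$ is a pair $(I,\xi)$. Here $I$ is uniform on $\{1,\ldots,d\}$, and $\xi\in\{-1,1\}$ has conditional mean $\gamma\theta^g_I$. Solutions outside the groups return a constant.

There is one solver for each group $g$ and each $a\in\{-1,1\}^d$, padded with duplicates to make $S$ solvers. Let $T'=2j+1$ be the largest odd number not exceeding $T$. Solver $(g,a)$ takes $T'$ replications by cycling through group $g$ from a uniform starting point. Thus $\mathbb EN_x\le\lambda$ and $N_x\le b$. Its score is $\mathbb I\{\sum_ta_{I_t}\xi_t>0\}$.

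The mean score is $\varphi(\gamma\langle a,\theta^g\rangle/d)$, where $\varphi(y)$ is the probability that $T'$ independent signs with mean $y$ have a positive sum. For $|y|\le T^{-1/2}$,

$$\varphi'(y)=\frac{T'}2\binom{2j}{j}4^{-j}(1-y^2)^j\ge\frac{T'}{2}\cdot\frac1{\sqrt{2T'}}\cdot\frac12\ge\frac{\sqrt T}8 .$$

Let $\widehat\theta^g$ maximize the estimated mean over $a$, and let $\Delta$ be the fraction of coordinates in which it differs from $\theta^g$. If all estimates are within $\varepsilon$, then

$$2\gamma\Delta\sqrt T/8\le\varphi(\gamma)-\varphi(\gamma(1-2\Delta))\le2\varepsilon,$$

so $\Delta\le0.1$. An $(\varepsilon,1/4)$-accurate procedure thus recovers the $Gd$ independent signs with average error probability at most $0.35$. By Fano's and Pinsker's inequalities, the mutual information between the signs and the data is at least $2(0.15)^2Gd$.

On the other hand, each replication has Kullback–Leibler divergence at most $\gamma^2$ from its law when $\gamma=0$. By the chain rule, the mutual information is at most $c\gamma^2$ under any adaptive design. Hence

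$$c\ge\frac{0.045\,Gd}{\gamma^2}\ge c_1\frac{\Lambda\ln S}{\varepsilon^2}$$

for a universal $c_1>0$. Averaging this bound with that of Appendix C.2 proves Theorem 3. $\square$
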